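\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The number of kernel evaluations needed to sample\\ random Fourier features of isotropic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langren\'e, Warin and Gruet showed that the spectral distribution of a kernel $k(\|\mathbf u\|^\alpha)$, with $k$ completely monotone and $\alpha\in(0,2]$, is a scale mixture of $\alpha$-stable vectors. This yields random Fourier features whenever the inverse Laplace transform of $k$ is known and can be simulated. We determine how far this requirement can be removed. The mixing distribution cannot be simulated from finitely many values of $k$, even approximately in total variation. The spectral distribution, however, can be simulated exactly, by one algorithm which works for every such kernel vanishing at infinity. Under a mild moment condition, the optimal expected number of kernel evaluations for $M$ independent frequencies in $\R^d$ is, up to constant factors,
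\[
\ell^2+\min\Big\{\sqrt d\,\ell^{3/2},\ \frac{\ell^2}{2-\alpha}\Big\},\qquad \ell=1+\log M .
\]
The lower bound holds for all adaptive randomized algorithms, even with exact kernel values and a total variation error of $1/10$. In particular, one frequency costs of the order of $\sqrt d$ evaluations when $\alpha=2$, while the cost is bounded in the dimension for every $\alpha<2$.
\end{abstract}

\section{Introduction}

We first set out the objects used in this article. A \emph{profile} is a function
\[
k(t)=\E[e^{-tR}],\qquad t\ge0,
\]
where the \emph{mixing variable} $R$ takes values in $(0,\infty)$. By Schoenberg's theorem \cite{schoenberg}, the functions $k(\|\mathbf u\|^2)$ are exactly the continuous isotropic kernels which are positive definite in every dimension, equal one at the origin and vanish at infinity. For $\alpha\in(0,2]$, let $\bm S_\alpha$ be the symmetric stable vector in $\R^d$ with characteristic function $e^{-\|\mathbf u\|^\alpha}$, independent of $R$. The mixture representation of Langren\'e, Warin and Gruet \cite[Theorem~1]{lwg} states that
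\begin{equation}\label{eq:mixture}
K(\mathbf u):=k(\|\mathbf u\|^\alpha)=\E[\cos(\bm\eta^\top\mathbf u)],\qquad \bm\eta=R^{1/\alpha}\bm S_\alpha .
\end{equation}
The vector $\bm\eta$ is a \emph{random projection} of $K$, and its law is the \emph{spectral distribution}. The random Fourier features method \cite{rr} replaces the expectation in \eqref{eq:mixture} by an average over $M$ independent copies of $\bm\eta$.

To use \eqref{eq:mixture}, one has to recognize the law of $R$ from $k$. This is done in \cite{lwg} for eight parametric families, including the generalized Mat\'ern, Tricomi and Fox $H$ kernels. Later work also starts from spectral information. Wang, Langren\'e and Chen \cite{wlc} apply rejection sampling to the radial spectral density. Mahabadi, Silwal and Wagner \cite{msw} compute features of radial kernels in near-linear time, and keep the cost of drawing $\|\bm\eta\|$ as a parameter. A kernel, on the other hand, is usually supplied as a routine which returns its values. It is natural to ask whether this routine is enough, and how often it must be called.

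The closest earlier results belong to random variate generation. Devroye \cite{dev86} gave an exact generator for univariate characteristic functions which satisfy integrability and smoothness conditions with known constants; see also Barabesi and Pratelli \cite{bp}. His generator for P\'olya characteristic functions \cite{dev84}, which uses their derivative, applies to \eqref{eq:mixture} when $d=1$ and $\alpha\le1$. Ridout \cite{ridout} samples approximately by numerical inversion of a Laplace transform. The total number of evaluations needed for many variates was studied by Devroye \cite{dev89}, who obtained sublinear bounds when the density can be evaluated. Matching upper and lower bounds are known in some models with access to an unnormalized density \cite{chewi,vence}. We know of no earlier exact generator covering all the kernels \eqref{eq:mixture}, which need not be integrable or differentiable, and of no lower bound for them.

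Our contributions are the following.
\begin{itemize}
\item We construct an exact sampler for $\bm\eta$ which uses finitely many values of $K$ and no other information about the profile (Theorem~\ref{thm:main}a).
\item We prove that its expected number of evaluations is optimal up to a constant factor, simultaneously in $d$, $\alpha$ and $M$. Allowing a constant sampling error does not reduce the order of the cost (Theorem~\ref{thm:main}b).
\item We show that $R$ cannot be sampled from kernel values. A general sampler therefore has to bypass the two-step recipe \eqref{eq:mixture} (Theorem~\ref{thm:main}c).
\item We deduce that isotropic kernels can need far more evaluations than tensor kernels: $\sqrt d$ against $\log^2d$ for one projection (Corollary~\ref{cor:tensor}).
\end{itemize}

Section~\ref{sec:cost} defines the model and states the results. The sampler is built in Section~\ref{sec:upper}, the lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists some open questions. Appendix~\ref{app} contains the estimates on stable vectors which both bounds use.

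\section{Evaluation cost of spectral distributions}\label{sec:cost}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

\begin{defn}\label{def:sampler}
Fix $d\ge1$, $\alpha\in(0,2]$ and $M\ge1$. A \emph{sampler} evaluates an unknown profile $k$ at points $t_1,t_2,\ldots\ge0$, stops after an almost surely finite number $Q$ of evaluations, and returns $M$ vectors of $\R^d$. The points, the decision to stop and the output are measurable functions of a random seed and of the values already received. The \emph{error} at $k$ is the total variation distance between the law of the output and the law of $M$ independent copies of $\bm\eta$. The sampler is \emph{exact} if its error is zero.
\end{defn}

Evaluating $k$ is equivalent to evaluating $K$. Values are exact real numbers, and computation between evaluations is not charged. We assume that no point is evaluated twice, and that $t_1=0$ (the sampler reads the normalization $K(\mathbf 0)$), so that $Q\ge1$.

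\begin{defn}
For $\beta\in(0,1]$ and $\kappa\ge2$, let $\mathcal C_{\beta,\kappa}$ be the set of profiles such that $\E[R^\beta]\le\kappa$ and $\E[R^{-\beta}]\le\kappa$.
\end{defn}

This condition limits the range of length scales in the kernel and imposes no regularity on the law of $R$. Each profile in \cite[Table~1]{lwg} belongs to one of these classes. By Jensen's inequality, all of them contain $\mathcal C_{1,2}$. For $x\ge1$, define
\[
\Lambda(x)=x+\min\Big\{\sqrt{dx},\ \frac{x}{2-\alpha}\Big\},
\]
where $x/0=\infty$. The function $\Lambda$ is increasing and $\Lambda(x)/x$ is nonincreasing.

\begin{thm}\label{thm:main}
Let $d\ge1$, $\alpha\in(0,2]$, $M\ge1$ and $\ell=1+\log M$. Then

a) there is a sampler which is exact for every profile and satisfies
\begin{equation}\label{eq:upper}
\E[Q]\le C\Lambda(\ell)\Big(1+\E\max_{1\le i\le M}|\log R_i|\Big),
\end{equation}
where $R_1,\ldots,R_M$ are independent copies of $R$;

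b) every sampler with error at most $1/10$ on $\mathcal C_{1,2}$ satisfies
\[
\sup_{k\in\mathcal C_{1,2}}\E[Q]\ge c\,\ell\,\Lambda(\ell);
\]

c) if a procedure as in Definition~\ref{def:sampler} stops almost surely for every $k\in\mathcal C_{1,2}$ and returns a real number, then the supremum over $\mathcal C_{1,2}$ of the total variation distance between its output and $R$ equals one.
\end{thm}

Part a) is proved in Section~\ref{sec:upper}, and parts b) and c) in Section~\ref{sec:lower}.

\begin{cor}\label{cor:tight}
On $\mathcal C_{\beta,\kappa}$, the optimal worst-case expected number of evaluations is $\ell\Lambda(\ell)$, up to factors depending only on $\beta$ and $\kappa$. This holds for exact samplers and for every error tolerance in $(0,1/10]$.
\end{cor}
\begin{proof}
Jensen's inequality gives $\E\max_i|\log R_i|\le\beta^{-1}\log(2\kappa M)$. Apply parts a) and b) of Theorem~\ref{thm:main}.
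\end{proof}

\begin{cor}\label{cor:tensor}
For the tensor kernel $\prod_{j=1}^dk(|u_j|^\alpha)$, the corresponding optimal number of evaluations of $k$ is of order $(\ell+\log d)^2$.
\end{cor}
\begin{proof}
Drawing $M$ projections of this kernel amounts to drawing $dM$ independent univariate projections. In dimension one, $x\le\Lambda(x)\le2x$.
\end{proof}

When $R$ can be simulated, an isotropic projection uses about a third as many random variables as a tensor projection \cite[Section~3]{lwg}. Table~\ref{tab} shows that, for $\alpha=2$, the comparison is reversed when only values of $k$ are available.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Kernel & One projection & $M$ projections\\
\hline
Isotropic, $\alpha=2$ & $\sqrt d$ & $\ell^2+\sqrt d\,\ell^{3/2}$\\
Isotropic, $\alpha<2$, supremum over $d$ & $1/(2-\alpha)$ & $\ell^2/(2-\alpha)$\\
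Tensor, any $\alpha$ & $(1+\log d)^2$ & $(\ell+\log d)^2$\\
\hline
\end{tabular}
\caption{Order of the optimal number of evaluations on $\mathcal C_{\beta,\kappa}$, with $\ell=1+\log M$.}\label{tab}
\end{table}

\begin{rem}
The case $M=1$ also constrains methods with dependent frequencies, such as orthogonal or structured features. Suppose that $M^{-1}\sum_i\cos(\bm\eta_i^\top\mathbf u)$ is unbiased for all $\mathbf u$ and all $k\in\mathcal C_{1,2}$. A uniformly chosen $\bm\eta_i$, multiplied by a random sign, then has characteristic function $K$. Any such method thus needs at least $c\Lambda(1)$ evaluations in the worst case. The theorem makes no claim about biased approximations of $K$ in the uniform norm.
\end{rem}

The function $\Lambda$ comes from the radius of the stable vector. Put $Z=\|\bm S_\alpha\|^\alpha$. By rotation invariance,
\begin{equation}\label{eq:polar}
\bm\eta\overset{d}{=}(RZ)^{1/\alpha}\bm U,
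\end{equation}
where $\bm U$ is uniform on the unit sphere and $R,Z,\bm U$ are independent. The task is therefore to sample $\log R$ blurred by the noise $\log Z$. The next lemma, proved in Appendix~\ref{app}, measures this blur.

\begin{lem}\label{lem:stable}
Let $\phi(\omega)=\E[Z^{\ii\omega}]$ and $\Psi(\omega)=-\log|\phi(\omega)|$. Then

a) $\Psi(\omega)\le Cx\,\omega/\Lambda(x)$ whenever $x\ge1$ and $1\le\omega\le\Lambda(x)$;

b) $\log Z$ has a smooth density $p$, and $\|p^{(j)}\|_{L^1}\le(C\Lambda(j))^j$ for every integer $j\ge1$.
\end{lem}

\section{Sampling from kernel values}\label{sec:upper}

The values $k(t),k(2t),\ldots,k(nt)$ give the expectation of any polynomial of degree $n$ in $e^{-tR}$. We use them to compute increasing lower bounds on the target density, and we sample from the increments. This principle is familiar from the series method \cite{devbook} and from Bernoulli factories \cite{np}. The difficulty is to find polynomial minorants of optimal degree, without knowing the scale of $R$.

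\subsection{Polynomial minorants}

Let $*$ denote convolution of $2\pi$-periodic functions with respect to $d\theta/2\pi$. Let $\mathcal F_n(\theta)=\sum_{|j|\le n}(1-\frac{|j|}{n+1})e^{\ii j\theta}$ be the Fej\'er kernel, which is nonnegative with mean one. We use Vaaler's approximation of the sawtooth function \cite[Theorem~18]{vaaler}: there is a real odd trigonometric polynomial $T_n$ of degree at most $n$ such that
\begin{equation}\label{eq:vaaler}
E_n(\theta):=\pi-\theta-T_n(\theta)\quad\text{satisfies}\quad|E_n(\theta)|\le\frac{\pi}{n+1}\mathcal F_n(\theta),\qquad0<\theta<2\pi .
\end{equation}
For $\theta\in(0,\pi)$, put $h(\theta)=\log(-2\log\cos(\theta/2))$. Thus $e^{-v}=\cos^2(\theta/2)$ is equivalent to $\log v=h(\theta)$.

\begin{lem}\label{lem:minorant}
There is an absolute constant $C_1$ with the following property. Let $r,n\ge1$ be integers and $0<w\le1/10$. There is a continuous function $P(y,\theta)$, integrable in $y\in\R$, which is a polynomial of degree at most $n$ in $\cos\theta$ and satisfies, for all $\theta\in(0,\pi)$,
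\begin{align}
P(y,\theta)&\le p(y-h(\theta))\qquad\text{for all }y,\label{eq:min1}\\
\int_\R P(y,\theta)\,dy&\ge\mathbf 1_{[2w,\pi-2w]}(\theta)-\Big(\frac{C_1\Lambda(r)}{nw}\Big)^r.\label{eq:min2}
\end{align}
\end{lem}
\begin{proof}
We first bound the derivatives of $h$. We have
\[
h'(\theta)=\frac{\tan(\theta/2)}{-2\log\cos(\theta/2)}.
\]
On the rectangle $0\le\operatorname{Re}\theta\le\pi$, $|\operatorname{Im}\theta|\le1$, the function $\cos(\theta/2)$ has nonnegative real part, vanishes only at $\pi$, and equals one only at $0$. The denominator has a double zero at $0$ and tends to infinity at $\pi$. Hence $h'$ is holomorphic inside the rectangle and $\theta(\pi-\theta)h'(\theta)$ is bounded there. Cauchy's estimate on discs of radius $w/2$ gives
\[
|h^{(j)}(\theta)|\le j!\,(C/w)^j,\qquad j\ge1,\quad\theta\in[w,\pi-w].
\]
The partial Bell polynomials satisfy $B_{j,i}(1!,2!,\ldots)=\binom{j-1}{i-1}j!/i!$. For $1\le i\le j\le r$ we have $j!/i!\le r^{j-i}\le\Lambda(r)^{j-i}$. Fa\`a di Bruno's formula and Lemma~\ref{lem:stable}b therefore give, for $\theta\in[w,\pi-w]$,
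\[
\int_\R\big|\partial_\theta^j\,p(y-h(\theta))\big|\,dy
\le\Big(\frac Cw\Big)^j\sum_{i=1}^j\binom{j-1}{i-1}\frac{j!}{i!}(C\Lambda(r))^i
\le\Big(\frac{C\Lambda(r)}w\Big)^j .
\]

Let $\chi$ be the convolution, on the real line, of the indicator of $[3w/2,\pi-3w/2]$ with $r+1$ centered uniform densities of width $w/(r+1)$. It is of class $C^r$, takes values in $[0,1]$, equals one on $[2w,\pi-2w]$ and vanishes outside $[w,\pi-w]$. Moreover $|\chi^{(j)}|\le(4r/w)^j$ for $j\le r$. Extend $g_y(\theta)=\chi(\theta)p(y-h(\theta))$ to an even $2\pi$-periodic function of $\theta$. By the Leibniz rule,
\begin{equation}\label{eq:gder}
\sup_\theta\int_\R|g_y^{(r)}(\theta)|\,dy\le(C\Lambda(r)/w)^r .
\end{equation}

Now define
\[
D_y=(\pi/n)^r\,|g_y^{(r)}|*\mathcal F_n^{*r},\qquad
P(y,\cdot)=g_y-g_y^{(r)}*E_n^{*r}-D_y .
\]
For $|j|>n$, the $j$-th Fourier coefficient of $E_n$ is $1/(\ii j)$, so that of $P(y,\cdot)$ is zero. The function $P(y,\cdot)$ is even, since $g_y$ is even and $E_n$ is odd. It is thus a polynomial of degree at most $n$ in $\cos\theta$. By \eqref{eq:vaaler}, $|g_y^{(r)}*E_n^{*r}|\le D_y$, whence
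\[
g_y-2D_y\le P(y,\cdot)\le g_y .
\]
The right inequality gives \eqref{eq:min1}. Integrating the left one in $y$ and using \eqref{eq:gder} gives \eqref{eq:min2}.
\end{proof}

\subsection{Choice of the scale}

Lemma~\ref{lem:minorant} is useful when $tR$ is of order one. We find such a $t$ by sampling a noisy observation of $R$ whose distribution can be computed from $k$.

Set $r=\lceil\ell\rceil+2$, so that $r\ge3$, $e^r\ge M$ and $\Lambda(r)\le4\Lambda(\ell)$. Let $B$ be a $\mathrm{Beta}(r,r)$ variable independent of $R$ and $Z$. It is the median of $2r-1$ uniform variables. Its distribution function $I$ is therefore a polynomial of degree $2r-1$ on $[0,1]$, and $I(x)\le\binom{2r-1}{r}x^r\le(4x)^r$. Define $J\in\mathbb Z$, $X\in(0,1)$ and $\Theta\in(0,\pi)$ by
\[
J=\Big\lfloor\log_2\frac{-\log B}{R}\Big\rfloor,\qquad X=e^{-2^JR}=\cos^2(\Theta/2).
\]

\begin{lem}\label{lem:scale}
a) The probability $\Prob(J\ge j)$ is determined by the values $k(i2^j)$, $0\le i\le2r$. For a polynomial $P$ of degree at most $n$, $\E[P(X)\mid J=j]$ is determined by the values $k(i2^j)$, $0\le i\le n+4r$.

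b) For $0<w\le1/10$, $\Prob(\Theta\notin[2w,\pi-2w])\le2(8w^2)^r$.

c) For $M$ independent copies, $\E\max_i|J_i|\le C(1+\E\max_i|\log R_i|)$.
\end{lem}
\begin{proof}
a) Let $X_j=e^{-2^jR}$, so that $\E[X_j^i]=k(i2^j)$. The event $\{J\ge j\}$ equals $\{B\le X_j\}$. Hence $\Prob(J\ge j)=\E[I(X_j)]$ and
\[
\E[P(X)\mathbf 1_{\{J=j\}}]=\E\big[P(X_j)\big(I(X_j)-I(X_j^2)\big)\big].
\]
Taking $P=1$ gives $\Prob(J=j)$, which is positive.

b) By construction $X^2<B\le X$. If $\Theta<2w$, then $1-B<2(1-X)<2w^2$. If $\Theta>\pi-2w$, then $B\le X<w^2$. Both $B$ and $1-B$ have distribution function $I$.

c) Let $B'=\min(B,1-B)$. Since $1-B\le-\log B\le1/B$, we have $|J|\le1+|\log_2R|+\log_2(1/B')$. For $x\le1/(4e)$,
\[
\Prob(\min_iB_i'\le x)\le2M(4x)^r\le2(4ex)^r\le8ex .
\]
It follows that $\E\max_i\log_2(1/B_i')\le C$.
\end{proof}

\subsection{The sampler}

For each level $\nu\ge0$, let $P_\nu$ be given by Lemma~\ref{lem:minorant} with
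\[
w_\nu=2^{-\nu}/10,\qquad n_\nu=4^\nu\lceil10eC_1\Lambda(r)\rceil .
\]
These functions do not depend on $k$. For $j\in\mathbb Z$, put $f_{j,-1}=0$ and
\[
f_{j,\nu}(y)=\max\big\{f_{j,\nu-1}(y),\ \E[P_\nu(y,\Theta)\mid J=j]\big\},\qquad a_{j,\nu}=\int_\R f_{j,\nu}(y)\,dy .
\]
Since $\cos\Theta=2X-1$, Lemma~\ref{lem:scale}a shows that the whole function $f_{j,\nu}$ is determined by the values $k(i2^j)$, $0\le i\le n_\nu+4r$. One projection is drawn as follows.
\begin{enumerate}
\item Sample $J$ by inversion, comparing a uniform variable with the numbers $\Prob(J\ge j)$, starting at $j=0$ and moving one step at a time.
\item Draw a new uniform variable $V$. Compute $a_{J,0},a_{J,1},\ldots$ up to the first level $L$ such that $V\le a_{J,L}$.
\item Draw $Y$ from the density proportional to $f_{J,L}-f_{J,L-1}$.
\item Return $(2^{-J}e^Y)^{1/\alpha}\bm U$, where $\bm U$ is an independent uniform point of the unit sphere.
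\end{enumerate}
These steps are run $M$ times with independent random numbers. Values of $k$ are stored and shared between the runs, which has no effect on the outputs.

\begin{proof}[Proof of Theorem~\ref{thm:main}a]
Given $J=j$, the variable $\log(2^JRZ)$ has density $f_j(y)=\E[p(y-h(\Theta))\mid J=j]$. By \eqref{eq:min1}, $0\le f_{j,\nu}\le f_j$. By \eqref{eq:min2} and Lemma~\ref{lem:scale}b,
\begin{equation}\label{eq:level}
\Prob(L>\nu)=\E[1-a_{J,\nu}]
\le2(8w_\nu^2)^r+\Big(\frac{C_1\Lambda(r)}{n_\nu w_\nu}\Big)^r
\le3\Big(\frac{2^{-\nu}}e\Big)^r\le\frac{3\cdot8^{-\nu}}M .
\end{equation}
Hence $L$ is almost surely finite, and $f_{j,\nu}$ increases to $f_j$ almost everywhere. Given $J=j$, level $\nu$ is selected with probability $a_{j,\nu}-a_{j,\nu-1}$, so $Y$ has density $\sum_\nu(f_{j,\nu}-f_{j,\nu-1})=f_j$. Thus $2^{-J}e^Y$ has the law of $RZ$, and the sampler is exact by \eqref{eq:polar}.

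Over all $M$ runs, Step~1 and level $0$ only use values $k(i2^j)$ with $0\le i\le n_0+4r$ and $|j|\le1+\max(|J_1|,\ldots,|J_M|)$. By Lemma~\ref{lem:scale}c, their expected number is bounded by the right-hand side of \eqref{eq:upper}. By \eqref{eq:level}, the expected cost of all the other levels is at most
\[
M\sum_{\nu\ge1}\Prob(L\ge\nu)(n_\nu+4r)\le C\Lambda(r)\sum_{\nu\ge1}8^{-\nu}4^\nu\le C\Lambda(\ell).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

Two distinct profiles are analytic on $(0,\infty)$, so a single exact value at a random point tells them apart. A fixed pair of kernels therefore gives no lower bound. We hide the difference behind a small Gaussian perturbation of the mixing distribution. Gaussian priors are a classical tool against randomized algorithms \cite{heinrich}. The alternating binomial weights used below are the standard example of matching moments, and Blaschke products are standard in M\"untz approximation \cite{be}. The main new step is Lemma~\ref{lem:projection}. It shows that detecting an oscillation of order $n$ at a given scale takes of the order of $n$ evaluations near that scale, however they are placed.

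\subsection{Hiding a perturbation}

Let $H^2$ be the Hardy space of the unit disc, normed by the $\ell^2$ norm of the Taylor coefficients. For a finite set $A\subset(0,1)$, let $\Pi_A$ be the orthogonal projection onto the span of the functions $z\mapsto(1-xz)^{-1}$, $x\in A$. These functions are linearly independent and represent evaluation at the points of $A$. Let $\gamma=(\gamma_j)_{j\ge1}$ be independent standard Gaussian variables, and put
\[
F_\gamma(x)=\sum_{j\ge1}\gamma_jx^{j-1},\qquad\mathcal G=\{|\gamma_j|\le5j\text{ for all }j\}.
\]
The series converges on the unit disc almost surely, and $\Prob(\mathcal G^c)\le\sum_j2e^{-25j^2/2}<0.001$.

\begin{lem}\label{lem:gauss}
Let $g$ be a real polynomial. Consider a randomized adaptive procedure which evaluates a function at a bounded number of distinct points of $(0,1)$. Suppose that its set $A$ of evaluation points always satisfies $\|\Pi_Ag\|\le\varepsilon$. Then the laws of its output on $F_\gamma$ and on $F_\gamma+g$ are within $\varepsilon/2$ in total variation.
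\end{lem}
\begin{proof}
Apply the Gram--Schmidt process to the evaluation functionals, in the order in which they are chosen. This gives orthonormal vectors $e_1,e_2,\ldots$, where $e_i$ is determined by the seed and the first $i-1$ answers. Given these, the $i$-th answer is equivalent to the coordinate of the input along $e_i$. By induction, conditioning on the previous answers leaves $\gamma$ standard Gaussian on the orthogonal complement of $e_1,\ldots,e_{i-1}$. The new coordinate thus has conditional law $\mathcal N(0,1)$ in one case and $\mathcal N(\langle g,e_i\rangle,1)$ in the other. By the chain rule, the Kullback--Leibler divergence between the two transcripts is $\frac12\E\sum_i\langle g,e_i\rangle^2=\frac12\E\|\Pi_Ag\|^2\le\varepsilon^2/2$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:projection}
Let $n,s\ge1$ be integers, and let $\rho\in(0,1)$ satisfy $\rho^{-s}\le1.01$. Define
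\[
W_s(z)=\rho^{-s}z^{s-1}\Big(\frac{1-(z/\rho)^s}2\Big)^n,\qquad
\lambda_s(A)=\sum_{x\in A}\frac{s(1-x)}{(1+s(1-x))^2}.
\]
Then $\|\Pi_AW_s\|\le3\,(0.7)^n\exp(162\,\lambda_s(A))$ for every finite set $A\subset(0,1)$.
\end{lem}
\begin{proof}
Let $\mathcal B(z)=\prod_{x\in A}(z-x)/(1-xz)$. The kernel of $\Pi_A$ is $\mathcal BH^2$, and $|\mathcal B|=1$ on the unit circle. So $\|\Pi_AW_s\|$ is the $L^2$ distance from $W_s/\mathcal B$ to $H^2$, that is,
\[
\|\Pi_AW_s\|=\sup_f\Big|\frac1{2\pi\ii}\oint_{|z|=1}\frac{f(z)W_s(z)}{\mathcal B(z)}\,dz\Big|,
\]
where $f$ ranges over polynomials with $\|f\|\le1$. All the poles of the integrand lie in the interior of
\[
\Omega=\{|z|\le e^{-1/s}\}\cup\{|z|\le1,\ |\arg z|\le1/s\},
\]
so we may integrate over $\partial\Omega$ instead. We bound the three factors in turn.

The contour consists of two circular arcs and two radial segments. Each arc contributes at most $2\pi$ to $\int|f|\,|dz|$, by the Cauchy--Schwarz inequality. Each segment contributes at most $\pi/2$, because $|f(z)|\le(1-|z|^2)^{-1/2}$. The total is at most $5\pi$.

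On $\partial\Omega$, either $|z^s|=1/e$, or $|z^s|\le1$ and $|\arg z^s|\le1$. In the second case $|1-z^s|\le1$, since $\cos1>1/2$. In both cases $|1-(z/\rho)^s|\le1+1/e+0.01<1.4$. Hence $|W_s|\le1.01\,(0.7)^n$.

Finally, let $z\in\partial\Omega$ with $|z|<1$, and let $x\in(0,1)$. Then $|z|\ge1/e$, $1-|z|\le1/s$ and $|\arg z|\ge1/s$. It follows that $|z-x|\ge e^{-1}\sin(1/s)\ge1/(4s)$, and that $1-x\le1/s+|z-x|\le5|z-x|$. Thus $1/s+1-x\le9|z-x|$, and
\[
\log\Big|\frac{1-xz}{z-x}\Big|
=\frac12\log\Big(1+\frac{(1-x^2)(1-|z|^2)}{|z-x|^2}\Big)
\le\frac{2(1-x)}{s|z-x|^2}
\le\frac{162\,s(1-x)}{(1+s(1-x))^2}.
\]
So $1/|\mathcal B|\le\exp(162\,\lambda_s(A))$ on $\partial\Omega$. Multiplying the three bounds proves the lemma.
\end{proof}

\subsection{The spectral distribution}

\begin{prop}\label{prop:lower}
There is an absolute constant $n_*\ge20$ with the following property. Let $n\ge n_*$ and $1\le m\le n/20$ be integers, and let $\omega=\pi(1+n/2)$. Assume that
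\[
\text{(i)}\ \ m=1\text{ and }\Psi(\omega)\le1/100,\qquad\text{or}\qquad
\text{(ii)}\ \ 4^me^{\Psi(\omega)}\le\sqrt M/3 .
\]
Then every sampler with error at most $1/10$ on $\mathcal C_{1,2}$ satisfies $\sup_{\mathcal C_{1,2}}\E[Q]\ge10^{-6}nm$.
\end{prop}
\begin{proof}
Below, ``for large $n$'' means above an absolute threshold.

\emph{Step 1: the profiles.} Set
\[
N=1+n/2,\qquad\rho=\exp(-2^{-m}/100),\qquad\tau=(0.8)^n,\qquad b=0.9\cdot4^{1-m}.
\]
Let $\mathcal S=\{1,2,4,\ldots,2^{m-1}\}$. Define signed measures on $(0,\infty)$ by $\sigma_0=0$ and
\[
\sigma_s=2^{-n}\sum_{j=0}^n(-1)^j\binom nj\delta_{s(j+1)/N}\quad(s\in\mathcal S),\qquad
\xi_\gamma=\tau\sum_{j\ge1}(5j+\gamma_j)\rho^j\delta_{j/N}.
\]
For $s\in\mathcal S$, the measure $\sigma_s$ has mass zero and $|\sigma_s|$ has mass one. For $s\in\mathcal S\cup\{0\}$, let
\[
\mu_{\gamma,s}=b\sum_{s'\in\mathcal S}|\sigma_{s'}|+b\sigma_s+\xi_\gamma+\big(1-bm-\xi_\gamma((0,\infty))\big)\delta_1,
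\]
and let $k_{\gamma,s}$ be its Laplace transform.

We check that $k_{\gamma,s}\in\mathcal C_{1,2}$ for $\gamma\in\mathcal G$ and large $n$. On $\mathcal G$ we have $\xi_\gamma\ge0$ and
\begin{equation}\label{eq:noise}
\int(1+v+v^{-1})\,\xi_\gamma(dv)\le30N\tau\sum_{j\ge1}j^2\rho^j\le Cn8^m\tau\le b/1000 .
\end{equation}
The last step holds for large $n$ because $m\le n/20$ and $0.8\cdot32^{1/20}<1$. Since $bm\le0.9$, the measure $\mu_{\gamma,s}$ is a probability measure. For $s\in\mathcal S$, elementary binomial identities give
\[
\int v\,d|\sigma_s|=s,\qquad\int v\,d\sigma_s=0,\qquad
\int v^{-1}d|\sigma_s|\le\frac{n+2}{n+1},\qquad\Big|\int v^{-1}d\sigma_s\Big|\le2^{-n}.
\]
As $b(2^m-1)\le0.9$, the moments of order $1$ and $-1$ of $\mu_{\gamma,s}$ are at most $2$ for large $n$.

\emph{Step 2: the spectral distributions can be told apart.} Let $H$ be binomial with parameters $n$ and $1/2$, and let $D=H-n/2$. Since $\omega=\pi N$, for $s\in\mathcal S$ we have
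\[
\Big|\int v^{\ii\omega}\sigma_s(dv)\Big|=\Big|\E\exp\Big(\ii\pi\big(N\log(1+D/N)-D\big)\Big)\Big| .
\]
By the central limit theorem, $N\log(1+D/N)-D$ converges in law to $-G^2/4$, where $G$ is standard Gaussian. The modulus above therefore tends to $(1+\pi^2/4)^{-1/4}>0.73$, and exceeds $0.72$ for large $n$.

Fix $s\in\mathcal S$. Choose a complex number $\zeta$ of modulus one such that $\zeta\phi(\omega)\int v^{\ii\omega}d\sigma_s>0$. Put $\Delta=be^{-\Psi(\omega)}$ and
\[
\Xi=\frac1M\sum_{j=1}^M\operatorname{Re}\big(\zeta\|\bm\eta_j\|^{\ii\alpha\omega}\big)\in[-1,1],
\]
where a zero vector contributes zero. By \eqref{eq:polar}, $\E\|\bm\eta\|^{\ii\alpha\omega}=\phi(\omega)\E[R^{\ii\omega}]$. For independent exact projections, the terms of $\mu_{\gamma,s}$ which involve $\gamma$ thus contribute at most $0.002\Delta$ in absolute value to $\E[\Xi]$, by \eqref{eq:noise}. So there is a number $x_0$ such that, for all $\gamma\in\mathcal G$,
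\[
\E[\Xi]\le x_0\ \text{ under }k_{\gamma,0},\qquad\E[\Xi]\ge x_0+0.7\Delta\ \text{ under }k_{\gamma,s}.
\]
In case (i), $\Delta\ge0.89$, and we take $T=(1+\Xi)/2$. In case (ii), $\Delta\ge10/\sqrt M$ while $\operatorname{Var}\Xi\le1/M$; we take $T=\mathbf 1_{\{\Xi>x_0+0.35\Delta\}}$ and apply Chebyshev's inequality. In both cases $T\in[0,1]$ does not depend on $\gamma$, and its means under $k_{\gamma,s}$ and $k_{\gamma,0}$ differ by at least $0.3$. Applied to the output of a sampler with error at most $1/10$, it satisfies
\begin{equation}\label{eq:gap}
\E_{k_{\gamma,s}}[T]-\E_{k_{\gamma,0}}[T]\ge0.1\qquad\text{for all }\gamma\in\mathcal G .
\end{equation}

\emph{Step 3: the evaluations cannot be told apart.} Put $x(t)=\rho e^{-t/N}\in(0,1)$ and $W_0=0$. The Laplace transform of $\sigma_s$ is $x(t)W_s(x(t))$. Hence
\[
k_{\gamma,s}(t)=k_{0,0}(t)+\tau\big[x(t)F(x(t))-e^{-t}\rho F(\rho)\big],\qquad F=F_\gamma+(b/\tau)W_s ,
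\]
where $k_{0,0}$ is a known function. Since $x(t_1)=\rho$, the sampler can be simulated by evaluating $F$ on the set $A=\{x(t_1),\ldots,x(t_Q)\}$. Off $\mathcal G$ the answers may not come from a profile, and we extend the rules of the sampler to such answers in any measurable way.

Suppose that $\E[Q]\le\bar Q:=10^{-6}nm$ on $\mathcal C_{1,2}$. For every $u>0$, we have $\sum_{s\in\mathcal S}\min(su,1/(su))\le4$. Therefore $\sum_{s\in\mathcal S}\lambda_s(A)\le4Q$. Run the sampler on $k_{\gamma,0}$ with random $\gamma$. There is a deterministic $s\in\mathcal S$ such that
\[
\E[\mathbf 1_{\mathcal G}\lambda_s(A)]\le4\bar Q/m=4\cdot10^{-6}n .
\]
Fix this $s$. Modify the sampler so that it aborts just before any evaluation which would make $Q>100\bar Q$ or $\lambda_s(A)>n/2000$. By Markov's inequality, it aborts on $k_{\gamma,0}$ with probability at most $0.01+0.008+\Prob(\mathcal G^c)\le0.02$.

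Since $\rho^{-s}\le1.01$, Lemma~\ref{lem:projection} shows that the modified sampler always satisfies
\[
\|\Pi_A(b/\tau)W_s\|\le3\,(0.7e^{0.081}/0.8)^n\le3\,(0.95)^n .
\]
By Lemma~\ref{lem:gauss}, for large $n$ its outputs on $k_{\gamma,0}$ and on $k_{\gamma,s}$, averaged over $\gamma$, are within $0.01$ in total variation. In particular, it aborts on $k_{\gamma,s}$ with probability at most $0.03$. Set $T=0$ when it aborts. By \eqref{eq:gap}, the two averaged means of $T$ differ by at least
\[
0.1\,\Prob(\mathcal G)-0.03-\Prob(\mathcal G^c)>0.06 .
\]
This contradicts the bound $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b]
By Lemma~\ref{lem:stable}a, there is an absolute constant $c_0\in(0,1/\pi)$ such that, if $x\ge1$ and $n=\lfloor c_0\Lambda(x)\rfloor\ge2$, then $\Psi(\pi(1+n/2))\le x/100$.

Take $x=\ell$ and $m=\lfloor c_0\ell/40\rfloor$, and recall that $\Lambda(\ell)\ge\ell$. If $\ell$ exceeds an absolute constant $\ell_0$, then $n\ge n_*$, $1\le m\le n/20$ and
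\[
4^me^{\Psi(\omega)}\le e^{\ell/10}\le e^{(\ell-1)/2}/3=\sqrt M/3 .
\]
Case (ii) of Proposition~\ref{prop:lower} gives the bound $c\ell\Lambda(\ell)$.

If $\ell\le\ell_0$, then $\ell\Lambda(\ell)\le\ell_0^2\Lambda(1)$. Take $x=1$ and $m=1$. If $n\ge n_*$, case (i) gives the bound $c\Lambda(1)$. Otherwise $\Lambda(1)\le C$, and the bound follows from $Q\ge1$.
\end{proof}

\begin{rem}
High precision is necessary as well. The probability measures $|\sigma_1|$ and $|\sigma_1|+\sigma_1$ give two profiles in $\mathcal C_{1,2}$ which differ by at most $2^{-n}$ on $[0,\infty)$. With $n$ as in the last proof, Step~2 shows that the laws of $M$ projections are at distance at least $0.3$. So, when $\Lambda(\ell)$ is large, no number of evaluations achieves error $1/10$ if the values may carry absolute errors of size $2^{-c\Lambda(\ell)}$.
\end{rem}

\subsection{The mixing distribution}

\begin{proof}[Proof of Theorem~\ref{thm:main}c]
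Fix $\varepsilon\in(0,1/4)$. Let $\xi_\gamma=\tau\sum_{j\ge1}(5j+\gamma_j)2^{-j}\delta_j$, where $\tau>0$ is so small that $\int v\,\xi_\gamma(dv)\le\varepsilon$ on $\mathcal G$. For $u\in(1,3/2)$, let $k_{\gamma,u}$ be the Laplace transform of
\[
(1-\varepsilon)\delta_u+\xi_\gamma+\big(\varepsilon-\xi_\gamma((0,\infty))\big)\delta_1 .
\]
It belongs to $\mathcal C_{1,2}$ when $\gamma\in\mathcal G$. Its random part is
\[
\tfrac12\tau e^{-t}\big(F_\gamma(e^{-t}/2)-F_\gamma(1/2)\big).
\]
Evaluation functionals at distinct points are linearly independent. Hence, for random $\gamma$, the answer at each new point $t>0$ is a nondegenerate Gaussian variable given the seed and the previous answers. For each $q$, the laws of the transcript up to $q$ evaluations are therefore mutually absolutely continuous as $u$ varies.

Run the procedure with random $\gamma$ and $u=5/4$. On the event that it stops, its output has at most countably many atoms. Choose $u'\in(1,3/2)$ which is not one of them. For every $q$, the event that the procedure stops within $q$ evaluations and returns $u'$ has probability zero under $u=5/4$, hence also under $u=u'$. By Fubini's theorem, there is a $\gamma\in\mathcal G$ such that the procedure returns $u'$ with probability zero on $k_{\gamma,u'}$. For this profile, $\Prob(R=u')=1-\varepsilon$. Let $\varepsilon\to0$.
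\end{proof}

\section{Conclusion}\label{sec:conclusion}

The sampling formula of \cite{lwg} relies on an explicit inverse Laplace transform. We have shown that kernel values cannot replace this transform in the simulation of $R$, but that they always suffice for the exact simulation of $\bm\eta$. The price is $\ell\Lambda(\ell)$ evaluations on the classes $\mathcal C_{\beta,\kappa}$, and no adaptive method does better by more than a constant factor. This gives the exponent $\alpha$ an algorithmic meaning: the cost of one projection grows like $\sqrt d$ until $d$ reaches $(2-\alpha)^{-2}$, and then stops growing.

Our bounds count evaluations in exact arithmetic and concern the worst case over a class. We have not bounded the running time of the sampler, and formula \eqref{eq:mixture} remains preferable when the law of $R$ is known. Two natural questions are the bit complexity of exact spectral sampling, and the optimal cost when $k$ can also be evaluated at complex arguments.

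\appendix
\section{Analytical estimates for the stable radius}\label{app}

This appendix proves Lemma~\ref{lem:stable}. Let $a=\alpha/2$. By \cite[Proposition~2.5.2]{st}, $\bm S_\alpha\overset d=\sqrt{2A}\,\bm N$, where $\bm N$ is a standard Gaussian vector and $A$ is an independent positive variable with $\E[e^{-tA}]=e^{-t^a}$. The variable $\|\bm N\|^2/2$ is Gamma with shape $d/2$, and $\E[A^z]=\Gamma(1-z/a)/\Gamma(1-z)$ for $\operatorname{Re}z<a$. Hence
\begin{equation}\label{eq:phi}
\phi(\omega)=4^{\ii a\omega}\,\frac{\Gamma(1-\ii\omega)}{\Gamma(1-\ii a\omega)}\,\frac{\Gamma(d/2+\ii a\omega)}{\Gamma(d/2)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stable}a]
The identity $|\Gamma(1+\ii y)|^2=\pi y/\sinh(\pi y)$ and the product formula for $\Gamma$ give
\[
2\Psi(\omega)=\int_{\pi a\omega}^{\pi\omega}\Big(\coth u-\frac1u\Big)du+\sum_{j\ge0}\log\Big(1+\frac{a^2\omega^2}{(j+d/2)^2}\Big).
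\]
Let $\omega\ge1$. The integrand increases from $0$ to $1$ on $(0,\infty)$, and the upper half of the interval of integration lies in $[\pi/2,\infty)$. So the integral is $\asymp(2-\alpha)\omega$. Put $g(u)=\log(1+a^2\omega^2/u^2)$. The sum lies between $\int_{d/2}^\infty g$ and $4\int_{d/4}^\infty g$. Since $\int_y^\infty\log(1+u^{-2})\,du\asymp\min(1,1/y)$, it is $\asymp\min(a^2\omega^2/d,a\omega)$. If $a\ge1/2$, the factors $a$ can be dropped. If $a\le1/2$, the integral alone is $\asymp\omega$. In both cases,
\[
\Psi(\omega)\asymp\Psi_0(\omega):=(2-\alpha)\omega+\min(\omega^2/d,\ \omega),\qquad\omega\ge1 .
\]

We claim that $x\le\Psi_0(\Lambda(x))\le7x$ for $x\ge1$. Write $\Lambda=\Lambda(x)$. Either $\Lambda\ge x/(2-\alpha)$ or $\Lambda\ge\max(x,\sqrt{dx})$, and each gives the lower bound. For the upper bound, $(2-\alpha)\Lambda\le3x$. Moreover $\Lambda\le2x$ if $d\le x$, and $\Lambda^2/d\le4x$ if $d>x$. This proves the claim.

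Since $\Psi_0(\omega)/\omega$ is nondecreasing, part a) follows. The same argument gives
\begin{equation}\label{eq:decay}
\Psi(\omega)\ge cx\,\omega/\Lambda(x)\qquad\text{for }\omega\ge\Lambda(x),
\end{equation}
which is used next.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}b]
The variable $\log Z$ is self-decomposable. For logarithms of Gamma and stable variables this goes back to \cite{ss}, and we check it directly. Malmst\'en's formula reads, for $y>0$ and $\operatorname{Re}z>-y$,
\[
\log\frac{\Gamma(y+z)}{\Gamma(y)}=z\frac{\Gamma'(y)}{\Gamma(y)}+\int_0^\infty(e^{-zu}-1+zu)\frac{e^{-yu}}{u(1-e^{-u})}\,du .
\]
With \eqref{eq:phi}, it gives a L\'evy--Khintchine representation of $\phi$ with L\'evy density $\kappa_\pm(u)/u$ at $\pm u$, $u>0$, where
\[
\kappa_+(u)=\frac1{e^u-1}-\frac1{e^{u/a}-1},\qquad\kappa_-(u)=\frac{e^{-du/\alpha}}{1-e^{-u/a}} .
\]
Both functions are nonnegative, and $\kappa_-$ is decreasing. Since $\sinh(y/a)\ge\sinh(y)/a$ for $y>0$,
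\[
4\kappa_+'(u)=\frac1{a\sinh^2(u/2a)}-\frac1{\sinh^2(u/2)}\le0 .
\]
An infinitely divisible law on $\R$ with nonincreasing $\kappa_\pm$ is self-decomposable \cite[Corollary~15.11]{sato}, and every self-decomposable law on $\R$ is unimodal \cite{yamazato}.

These facts also apply to the $j$-th convolution root of the law of $\log Z$, for which $\kappa_\pm$ are divided by $j$. Its characteristic function has modulus $e^{-\Psi/j}$, which decays exponentially by \eqref{eq:decay}. It therefore has a smooth unimodal density $p_j$. Fourier inversion and \eqref{eq:decay} with $x=j$ give
\[
\|p_j'\|_{L^1}=2\max p_j\le\frac2\pi\int_0^\infty e^{-\Psi(\omega)/j}\,d\omega
\le\frac2\pi\Big(\Lambda(j)+\int_{\Lambda(j)}^\infty e^{-c\omega/\Lambda(j)}\,d\omega\Big)\le C\Lambda(j).
\]
Finally, $p^{(j)}$ is the convolution on $\R$ of $j$ copies of $p_j'$, so $\|p^{(j)}\|_{L^1}\le(C\Lambda(j))^j$.
\end{proof}

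\end{document}
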